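# A CONVERGENCE THEOREM WITHOUT LIPSCHITZ CONSTANTS FOR A RECENTRED METHOD OF TANGENT HYPERBOLAS: HOLOMORPHIC SELF-MAPS OF THE BALL OF C(K)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve $x=G(x)$, where $G$ is a holomorphic map of the open unit ball of the complex space $C(K)$ into itself. We use the method of tangent hyperbolas, with a Möbius change of variable before each step. Cubic convergence is proved under one inequality, which involves only $x_0$, $G(x_0)$, $G'(x_0)$ and an absolute constant. No second-derivative or Lipschitz constant enters. If $\|G\|\le 1-\varepsilon$ on the ball, a continuation form of the method needs no starting guess. It reaches accuracy $\delta$ in $O(\log(1/\varepsilon))+\log_3\ln(1/\delta)$ steps, whatever $K$ is. For infinite $K$ and small $\varepsilon,\delta$, this count is optimal up to a constant factor among deterministic methods using $G$, $G'$ and $G''$. We apply the result to Chandrasekhar-type equations with nonnegative data and any complex albedo outside $[0,\infty)$.

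**AMS (MOS) Subject Classification:** 65J15, 47H10, 46G20, 65Y20.

**Key Words and Phrases:** method of tangent hyperbolas, holomorphic self-map, semilocal convergence, Schwarz lemma, Chandrasekhar equation.

## 1. Introduction

Let $K$ be a compact Hausdorff space, $E=C(K)$ the complex Banach space with the maximum norm, and $U$ its open unit ball. This covers $\mathbf C^N$, $C[0,1]$ and $L^\infty$. Our aim is to compute a solution $x^*$ of

$$F(x):=x-G(x)=0,\tag{1}$$

where $G:U\to U$ is holomorphic. One step of the method of tangent hyperbolas (Halley's method) replaces $x$ by $x+h$, where

$$F'(x)u=-F(x),\qquad \big[F'(x)+\tfrac12F''(x)u\big]h=-F(x).\tag{2}$$

The semilocal theorems for (2), such as [1], [2], [12], require the first correction to be small compared with bounds on $F''$ and on its variation. They follow the pattern of Kantorovich's theorem [10]. Smale's estimates [15] use data at one point only, but they need derivatives of all orders.

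Argyros [1] measured the variation of $F''$ from the starting point alone and arrived at a cubic majorant $p$. In a complex space, his Taylor estimate together with $p(R)<0$ shows that a preconditioned map $x-A_0^{-1}F(x)$ sends the ball of radius $R$ about $x_0$ strictly into itself. By the Earle–Hamilton theorem [4], this property already gives a solution. But that theorem uses successive substitution, which can take of order $1/\varepsilon$ steps when the relative margin is $\varepsilon$. For smooth real contractions in high dimension, derivatives do not improve on successive substitution at all [9].

We show that in $C(K)$, the space of the application in [1], the self-map property can replace all second-derivative constants. Products, moduli and inequalities of functions are understood pointwise. For $a\in U$ put

$$\sigma_a=1-|a|^2,\qquad \varphi_a(w)=\frac{a+w}{1+\bar aw},\qquad G_a=\varphi_a^{-1}\circ G\circ\varphi_a .$$

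The map $\varphi_a$ is an automorphism of $U$ with inverse $\varphi_{-a}$. Given $x\in U$, let $h$ be the step (2) taken at $w=0$ for the equation $w-G_x(w)=0$, and set

$$S(G,x)=\varphi_x(h).\tag{3}$$

This *recentred* step needs $G(x)$, $G'(x)$, $G''(x)$ and two linear solves, just as (2) does. Let $|A|$ denote the operator obtained from $A$ by taking the absolute value of its kernel. Define

$$d(G,x)=\big\|\sigma_x^{-1}\,(I-|G'(x)|)^{-1}\,|G(x)-x|\big\|\tag{4}$$

if $|G'(x)|$ has spectral radius less than one, and $d(G,x)=\infty$ otherwise. We prove three results.

- If $d(G,x_0)\le 1/1000$, then (3) converges cubically to the only solution of (1) in $U$ (Theorem 2). Without recentring this is false (Example 1).
- If $\|G\|\le1-\varepsilon$ on $U$, continuation from the origin gives the solution to accuracy $\delta\le 1/3$ in $\lceil1200\ln(1/\varepsilon)\rceil+\lceil\log_3\ln(1/\delta)\rceil$ steps (Theorem 3).
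- If $K$ is infinite and $\varepsilon\le1/2$, every deterministic method using $G,G',G''$ needs at least $\log_3(1/\varepsilon)+\log_3\ln(1/\delta)-1$ steps in the worst case (Theorem 4).

The key is a change of norm (Lemma 3). The first derivative determines an equivalent norm in which all higher Taylor terms of the recentred equation have universal bounds. Thus holomorphic self-maps of $U$ automatically have a property resembling self-concordance in convex optimization [14]. The proof uses the commutative algebra structure of $C(K)$, and we make no claim for other spaces. Linear equations are assumed to be solved exactly, and the constants have not been optimized.

Several ingredients have precedents. Newton steps combined with Möbius shifts were used for conformal barycentres in [3]. The averaging device in Lemma 2 comes from Harris's proof of the Russo–Dye theorem [6], and the extremal functions for the Schwarz lemma on the polydisc were studied in [11]. Lemma 3 adapts the BMO energy estimate of martingale theory, used in a similar way for quadratic backward equations in [16]. Theorem 4 uses a resisting oracle, as in [13], [9]. Fast global convergence of Newton's method is known for probabilistic polynomial systems [5], where it rests on monotonicity. No sign condition is available here.

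## 2. Convergence Analysis

We begin by recalling the existence theorem against which our results should be measured.

**Theorem 1** (Earle–Hamilton [4]). *Let $D$ be a bounded domain in a complex Banach space, and let $\Psi:D\to D$ be holomorphic. If $\Psi(D)$ has positive distance from the complement of $D$, then $\Psi$ has exactly one fixed point, and successive substitution converges to it.*

The following example shows that the unmodified method (2) can fail however small (4) is.

**Example 1.** Let $E=\mathbf C^N$, $0<\gamma<1/2$ and $\psi(z)=(4-5z)/(5-4z)$. The function $\psi$ is an automorphism of the unit disc with $\psi(\frac12)=\frac12$, $\psi'(\frac12)=-1$ and $\psi''(\frac12)=-\frac83$. Put

$$G(x)=\big(\psi(x_2),\dots,\psi(x_N),\tfrac12+i\gamma\big),$$

and start at $x_0=(\frac12,\dots,\frac12)$. Since $|G'(x_0)|$ is the nilpotent shift, $d(G,x_0)=4\gamma/3$ for every $N$. On the other hand $\|F'(x_0)^{-1}F''(x_0)\|=8(N-1)/3$, so the classical conditions fail for large $N$.

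The method itself also fails. In (2) we have $u_j=(-1)^{N-j}i\gamma$, $h_N=i\gamma$ and $h_j=-(1+\frac43u_{j+1})h_{j+1}$. Hence

$$|h_1|=\gamma\,\big(1+\tfrac{16}9\gamma^2\big)^{(N-1)/2},$$

and the first iterate leaves $U$ when $N$ is large. We return to this example in Remark 1.

We now make the notation precise. An operator $A\in L(E,E)$ has the form $(Aw)(\xi)=\int w\,d\tau_\xi$ with regular complex measures $\tau_\xi$. Set $(|A|v)(\xi)=\int v\,d|\tau_\xi|$. For open $O\subset K$ the function $\xi\mapsto|\tau_\xi|(O)$ is lower semicontinuous. By the monotone class theorem, $|A|$ is therefore a positive operator on the bounded Borel functions, which we give the supremum norm. Since $|Aw|\le|A|\,|w|$, the spectral radius of $A$ is at most that of $|A|$.

We shall repeatedly use the following comparison principle.

**(C)** *If $v\ge0$ and $f$ are bounded Borel functions with $\inf f>0$ and $v-|A|v\ge f$, then $|A|$ has spectral radius less than one and $(I-|A|)^{-1}f\le v$.*

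Indeed, $v\ge\inf f$ and $|A|v\le(1-\inf f/\|v\|)v$. So the powers of $|A|$ decay geometrically, and $(I-|A|)^{-1}$ is positive.

If $\Gamma$ is holomorphic on $U$ with $\|\Gamma\|\le1$, the Schwarz–Pick lemma applied to $w\mapsto\Gamma(\varphi_x(w))(\xi)$ gives

$$|\Gamma'(x)|\sigma_x\le1-|\Gamma(x)|^2.\tag{5}$$

Four lemmas prepare the main theorem. The first says that (4) is almost unchanged by recentring.

**Lemma 1.** *Let $G:U\to U$ be holomorphic and $a,w\in U$. If either of the numbers $d(G_a,w)$ and $d(G,\varphi_a(w))$ equals $d<1/4$, then the other is at most $d/(1-4d)$.*

*Proof.* Since $G=(G_a)_{-a}$, it suffices to treat the case $d=d(G_a,w)$. Put $x=\varphi_a(w)$ and $y=G_a(w)$, and fix $m\in(d,1/4)$. For a small constant $c>0$, the functions

$$f=|y-w|+c,\qquad v=(I-|G_a'(w)|)^{-1}f$$

satisfy $f\le v\le m\sigma_w$. Let $\theta=2f/\sigma_w$, so that $\theta<1/2$. Let $j(z)=\sigma_a/|1+\bar az|^2$ be the modulus of the derivative of $\varphi_a$ at $z$. Then $j(w)=\sigma_x/\sigma_w$.

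As $|1+\bar aw|\ge\sigma_w/2$, we have $|1+\bar ay|\ge(1-\theta)|1+\bar aw|$. Consequently

$$j(y)\le\frac{j(w)}{(1-\theta)^2},\qquad |G(x)-x|=|y-w|\sqrt{j(y)j(w)}\le\frac{j(w)f}{1-\theta}.$$

The chain rule gives $|G'(x)|(j(w)v)=j(y)(v-f)$. Since $2\theta v\le4mf$, it follows that

$$j(w)v-|G'(x)|(j(w)v)\ge j(w)\frac{f-2\theta v}{(1-\theta)^2}\ge(1-4m)\frac{j(w)f}{1-\theta}.$$

Also $j(w)v\le m\sigma_x$. By (C), $d(G,x)\le m/(1-4m)$. Now let $m\downarrow d$. ∎

In the next three lemmas $H:U\to U$ is holomorphic, with homogeneous expansion

$$H(w)=r+Tw+\sum_{n\ge2}H_n(w).$$

Put $P=|T|$ and $\kappa=1-P1$. By (5), $\kappa\ge0$. For $w\in E$ define two functions on $K$ by

$$V(w)=P|w|^2-|Tw|^2,\qquad N(w)^2=16V(w)+(8\kappa+4|r|)\|w\|^2 .$$

At each point of $K$, $V$ is a nonnegative Hermitian form by the Cauchy–Schwarz inequality, and so $N$ is a seminorm. One may think of $V(w)$ as a variance. The next lemma shows that it controls all nonlinear terms.

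**Lemma 2.** *For $n\ge2$ and $w\in E$,*

$$|H_n(w)|\le(2\|w\|)^{n-2}N(w)^2.\tag{6}$$

*Proof.* We first show that a function $\sum a_k\zeta^k$ bounded by one on the unit disc satisfies

$$|a_n|\le|a_0|+1-|a_1|^2\qquad(n\ge2).\tag{7}$$

Put $a_k=0$ for $k<0$. The matrix $(a_{i-j})$ represents multiplication by the function on $L^2$ of the circle, so it is a contraction. So is its submatrix

$$M=\begin{pmatrix}a_1&a_{2-n}\\ a_n&a_1\end{pmatrix}.$$

Write $\alpha=|a_1|^2$, $b=|a_{2-n}|\le|a_0|$ and $c=|a_n|$. Both singular values of $M$ are at most one, so

$$2\alpha+b^2+c^2\le1+|\det M|^2\le1+(\alpha+bc)^2.$$

This says that $(c-b)^2\le(1-\alpha-bc)^2$. The rows of $M$ have length at most one, so $\alpha+bc\le1$. Thus $c-b\le1-\alpha$, which proves (7).

Now fix $\xi\in K$ and evaluate all functions at $\xi$. Applying (7) to $\zeta\mapsto H(\zeta z)(\xi)$ gives

$$|H_n(z)|\le|r|+1-|Tz|^2\qquad(\|z\|\le1).\tag{8}$$

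Write $Tz=\int z\bar e\,d\nu$, where $\nu\ge0$ has mass $1-\kappa$ and $e$ is a unimodular Borel function. Choose continuous $e_k$ with $\|e_k\|\le1$ and $e_k\to e$ almost everywhere for $\nu$. Let $\|w\|=1/2$ and put

$$z_k(\zeta)=\frac{\zeta e_k+w}{1+\zeta e_k\bar w}.$$

This $E$-valued function is holomorphic for $|\zeta|<2$. It satisfies $z_k(0)=w$, and $\|z_k(\zeta)\|\le1$ for $|\zeta|=1$. We apply the mean value property to $H_n(z_k(\zeta))$, use (8), and let $k\to\infty$. The result is

$$|H_n(w)|\le|r|+\frac1{2\pi}\int_{|\zeta|=1}\Big(1-\Big|\int\chi_\zeta(w\bar e)\,d\nu\Big|^2\Big)|d\zeta|,\tag{9}$$

where

$$\chi_\zeta(a)=\frac{\zeta+a}{1+\zeta\bar a}=\zeta\exp\big(2i\arg(1+a\bar\zeta)\big).$$

On the disc $|a|\le1/2$ the function $\chi_\zeta$ is unimodular and has Lipschitz constant at most $4$. For every bounded Borel function $f$,

$$(1-\kappa)\int|f|^2d\nu-\Big|\int f\,d\nu\Big|^2=\frac12\iint|f(\xi_1)-f(\xi_2)|^2\,d\nu(\xi_1)\,d\nu(\xi_2).$$

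Applying this identity to $\chi_\zeta(w\bar e)$ and to $w\bar e$, we obtain

$$(1-\kappa)^2-\Big|\int\chi_\zeta(w\bar e)\,d\nu\Big|^2\le16V(w).$$

So (9) gives $|H_n(w)|\le|r|+2\kappa+16V(w)$. This is (6) for $\|w\|=1/2$, and the general case follows by homogeneity. ∎

Suppose now that $P$ has spectral radius less than one. Put $\Pi=(I-P)^{-1}$. For bounded Borel $f$ and for $w\in E$ define

$$[f]=\big\|\Pi|f|\big\|,\qquad\|w\|_*=[(I-T)w].$$

Then $[r]=d(H,0)$, and $\|(I-T)^{-1}f\|_*=[f]$ for $f\in E$.

**Lemma 3.** *Assume $d(H,0)\le1/4$. Then $\|\cdot\|_*$ is an equivalent norm on $E$, and $\|w\|\le\|w\|_*$. Moreover,*

$$[N(w)^2]\le41\|w\|_*^2,\tag{10}$$

$$\|(I-T)^{-1}H_n(w)\|_*=[H_n(w)]\le41\cdot2^{n-2}\|w\|_*^n\qquad(n\ge2).\tag{11}$$

*Proof.* Let $f=(I-T)w$, $v=\Pi|f|$ and $m=\|v\|=\|w\|_*$. From $w=\sum_{k\ge0}T^kf$ we get $|w|\le v$ and $|Tw|\le Pv\le v$. Hence $\|w\|\le\|w\|_*\le2\|\Pi\|\,\|w\|$.

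Next, $|w|^2-|Tw|^2\le(|w|+|Tw|)|f|\le2m|f|$. Therefore

$$V(w)=\big(|w|^2-|Tw|^2\big)-(I-P)|w|^2\le2m|f|-(I-P)|w|^2.$$

Applying the positive operator $\Pi$ gives $\Pi V(w)\le2mv-|w|^2\le2m^2$. We also have $\Pi\kappa=1$ and $\Pi|r|\le1/4$. Thus $\Pi N(w)^2\le(32+8+1)m^2$, which is (10). Inequality (11) follows from (6) and (10). ∎

So in the norm $\|\cdot\|_*$, every such equation has the same majorant $d-t+41t^2/(1-2t)$, with $d=d(H,0)$. To iterate, we must also compare the norms belonging to different points.

**Lemma 4.** *Assume $d(H,0)\le1/900$ and $\|h\|_*\le1/900$. Then $|H'(h)|$ has spectral radius less than one, and for every bounded Borel $f\ge0$,*

$$(I-|H'(h)|)^{-1}f\le5[f].\tag{12}$$

*Proof.* Let $R=\sum_{n\ge2}H_n$. By (6), $|R(w)|\le2N(w)^2$ when $\|w\|\le1/4$. For $k\in E$ with $\|k\|\le1$ and $|\zeta|=1/128$, this gives

$$|R(h+\zeta k)|\le4N(h)^2+4|\zeta|^2N(k)^2.$$

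Cauchy's estimate then yields

$$|R'(h)k|\le512N(h)^2+\tfrac12V(k)+\tfrac14\kappa+\tfrac18|r|.\tag{13}$$

At a fixed point of $K$, this inequality involves $k$ only through integrals against finitely many regular measures. By Lusin's theorem it extends to Borel functions $k$ with $|k|\le1$.

It is enough to treat $f$ with $\inf f>0$, since we may add a constant to $f$ and let it tend to zero. Put

$$a=\frac12+\Pi\Big(1024N(h)^2+\frac{|r|}4+\frac{2f}{5[f]}\Big),\qquad v=\sqrt a.$$

By (10),

$$\frac12\le a\le\frac12+\frac{1024\cdot41}{900^2}+\frac1{3600}+\frac25<1.$$

Furthermore,

$$\frac{a-Pa}2=\frac\kappa4+512N(h)^2+\frac{|r|}8+\frac f{5[f]}.\tag{14}$$

Let $k$ be a Borel function with $|k|\le v$, and put $D=a-Pa+V(k)\ge0$. Then

$$|Tk|^2=P|k|^2-V(k)\le a-D.$$

Since $v\le1$, we get $|Tk|\le v-D/(2v)\le v-D/2$. We add (13) to this. The terms in $V(k)$ cancel, and (14) leaves

$$|H'(h)k|\le v-\frac f{5[f]}.$$

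Taking the supremum over $k$ at each point gives $v-|H'(h)|v\ge f/(5[f])$. Now (C) and $v\le1$ give (12). ∎

We come to the semilocal convergence theorem. Errors are measured by the pseudohyperbolic distance $\rho(x,y)=\|\varphi_x^{-1}(y)\|$, which satisfies $\|x-y\|\le2\rho(x,y)$.

**Theorem 2.** *Let $G:U\to U$ be holomorphic, and let $x_0\in U$ satisfy*

$$d_0:=d(G,x_0)\le\frac1{1000}.\tag{15}$$

*Then equation (1) has exactly one solution $x^*$ in $U$. The iteration $x_{n+1}=S(G,x_n)$ is well defined, stays in $U$ and converges to $x^*$. For all $n\ge0$,*

$$d(G,x_{n+1})\le250^2\,d(G,x_n)^3\tag{16}$$

*and*

$$\rho(x_n,x^*)\le1.1\,d(G,x_n)\le\frac{1.1}{250}\,(250\,d_0)^{3^n}.\tag{17}$$

*Proof.* Let $x$ be any point with $d:=d(G,x)\le10^{-3}$, and use the preceding notation for $H=G_x$. Put $u=(I-T)^{-1}r$. By Lemma 1,

$$\|u\|_*=d(H,0)\le1.005\,d.$$

*Existence.* Suppose $d>0$, and consider $\Psi(w)=u+(I-T)^{-1}\sum_{n\ge2}H_n(w)$ on the ball $\|w\|_*<1.1d$. By (11),

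$$\|\Psi(w)\|_*\le1.005\,d+\frac{41(1.1d)^2}{1-2.2d}\le1.06\,d.$$

Theorem 1 gives a fixed point $w^*$ of $\Psi$, and hence of $H$. If $d=0$, take $w^*=0$. In both cases $x^*=\varphi_x(w^*)$ solves (1), and

$$\rho(x,x^*)\le\|w^*\|_*\le1.1\,d.\tag{18}$$

*Uniqueness.* By Lemma 4, $H'(w^*)$ has spectral radius less than one. The same is true of the similar operator $\tilde G'(0)$, where $\tilde G=G_{x^*}$. So the iterates $\tilde G^k$ tend to $0$ on a neighbourhood of $0$.

Suppose $y\ne0$ is a fixed point of $\tilde G$. For each $\xi\in K$, the functions $\zeta\mapsto\tilde G^k(\zeta y/\|y\|)(\xi)$ are holomorphic and bounded by one on the unit disc, and they tend to zero near $\zeta=0$. By Vitali's theorem they tend to zero on the whole disc. Taking $\zeta=\|y\|$ gives $y=0$, a contradiction.

*One step.* Let $B=\frac12H''(0)$. The identity $4B(w,k)=H_2(w+k)-H_2(w-k)$, together with (11) and scaling, gives

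$$[B(w,k)]\le82\,\|w\|_*\|k\|_*.\tag{19}$$

For $w-H(w)$ at $0$, the equations (2) read

$$h=r+Th+B(u,h),\qquad\text{that is,}\qquad h=u+(I-T)^{-1}B(u,h).$$

By (19), the operator $(I-T)^{-1}B(u,\cdot)$ has norm at most $82.5\,d\le0.0825$ in $\|\cdot\|_*$. So $h$ is uniquely determined, and

$$\|h\|_*\le1.1\,d,\qquad\|h-u\|_*\le91\,d^2.$$

In particular $h\in U$, and $S(G,x)$ is defined. The new residual is

$$H(h)-h=B(h-u,h)+\sum_{n\ge3}H_n(h).$$

Using (19) and (11), we find

$$[H(h)-h]\le82\cdot91\cdot1.1\,d^3+\frac{82(1.1d)^3}{1-2.2d}\le8400\,d^3.$$

Lemma 4 now gives

$$d(H,h)\le\frac{5\cdot8400\,d^3}{1-\|h\|^2}\le43000\,d^3.$$

By Lemma 1, $d(G,S(G,x))\le44000\,d^3\le250^2d^3$.

*Induction.* Since $250^2d^3\le d/16$, condition (15) passes from each iterate to the next. This proves (16), and hence $250\,d(G,x_n)\le(250\,d_0)^{3^n}$. By uniqueness, (18) refers to the same solution $x^*$ at every iterate. This proves (17). ∎

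**Remark 1.** In Example 1, condition (15) holds for all $N$ when $\gamma=1/2000$. There $G_{x_0}$ is affine, so (3) finds the solution in one step. In general the constant in (15) cannot be raised to $1/2$: the map $G(x)=(1+x^2)/2$ on the unit disc has $d(G,0)=1/2$ and no fixed point in the disc.

**Remark 2.** If $h$ is replaced by $u$ in (3), no second derivative is evaluated. Then (11) gives $[H(u)-u]\le42\,d^2$, and the same proof yields $d(G,x_{n+1})\le250\,d(G,x_n)^2$ under (15).

Because the constant in (15) is absolute, the need for a good starting point can be removed.

**Theorem 3.** *Let $G$ be holomorphic on $U$, with $\|G(x)\|\le1-\varepsilon$ for all $x\in U$, where $0<\varepsilon<1$. Put $\Gamma=G/(1-\varepsilon)$, and define*

$$t_n=\min\Big\{1-\Big(1-\frac1{1200}\Big)^n,\ 1-\varepsilon\Big\},\qquad x_0=0,\qquad x_{n+1}=S(t_{n+1}\Gamma,x_n).$$

*This iteration is well defined. With $n_0=\lceil1200\ln(1/\varepsilon)\rceil$, the solution $x^*$ of (1) satisfies*

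$$\|x_{n_0+k}-x^*\|\le64^{-3^k}\qquad(k\ge0).\tag{20}$$

*Proof.* We show by induction that

$$d(t_n\Gamma,x_n)\le1/16000.\tag{21}$$

For $n=0$ the left side is zero. Assume (21), and write $x=x_n$, $t=t_n$, $t'=t_{n+1}$, $\Delta=t'-t$ and $A=|\Gamma'(x)|$. Note that $1-t'\ge1199\Delta$.

Let $m=7\cdot10^{-5}$, which exceeds $1/16000$. For a small constant $c>0$, the functions

$$f=|t\Gamma(x)-x|+c,\qquad v=(I-tA)^{-1}f$$

satisfy $v\le m\sigma_x$. By (5) we have $Av\le m$, and so

$$v-t'Av\ge f-m\Delta.\tag{22}$$

Next, $\sigma_x\ge1-t^2|\Gamma(x)|^2-2f$. Using (5) again, we get

$$\sigma_x-t'A\sigma_x\ge(1-t')+(t'-t^2)|\Gamma(x)|^2-2f\ge1199\Delta-2f.\tag{23}$$

Put $b=9\cdot10^{-4}$ and $\tilde v=(1+2b)v+b\sigma_x$. By (22) and (23),

$$\tilde v-t'A\tilde v\ge f+\big(1199b-(1+2b)m\big)\Delta\ge f+\Delta\ge|t'\Gamma(x)-x|+c.$$

Principle (C) gives

$$d(t'\Gamma,x)\le(1+2b)m+b<10^{-3}.$$

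So Theorem 2 applies to $t'\Gamma$ at $x$, and (16) gives $d(t'\Gamma,x_{n+1})\le250^2\cdot10^{-9}=1/16000$. This proves (21).

For $n\ge n_0$ we have $t_n\Gamma=G$. Applying (17) with starting point $x_{n_0}$ gives (20), because $250/16000=1/64$. ∎

**Remark 3.** Let $G:U\to U$ be holomorphic, with no margin assumed. Applying Theorem 3 to $(1-\varepsilon)G$ gives a point with $\|x-G(x)\|\le2\varepsilon$ in $O(\log(1/\varepsilon))$ steps. This holds even if $G$ has no fixed point.

We next show that the count in Theorem 3 has the right order. A method works in *rounds*. In each round it chooses finitely many points of $U$, depending on the earlier answers, and receives $G$, $G'$ and $G''$ at these points. Any other computation is free. One step (3) uses one round with a single point.

**Theorem 4.** *Let $K$ be infinite, $0<\varepsilon\le1/2$ and $0<\delta<1$. Suppose a deterministic method uses $n$ rounds and returns a point within distance $\delta$ of the fixed point, for every holomorphic $G$ with $\|G\|\le1-\varepsilon$ on $U$. Then*

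$$n\ge\log_3(1/\varepsilon)+\log_3\ln(1/\delta)-1.$$

*Proof.* Choose infinitely many points $\xi_i\in K$ and continuous functions $0\le\beta_i\le1$ with disjoint supports, such that $\beta_i(\xi_i)=1$.

Given finitely many elements of $E$, linear algebra provides a finite sum $\ell(x)=\sum c_ix(\xi_i)$ which annihilates them, has $\sum|c_i|=1$, and uses only indices not used before. Put $e=\sum\operatorname{sgn}(\bar c_i)\beta_i$. Pairs $(\ell_j,e_j)$ chosen successively in this way satisfy

$$\|\ell_j\|=1,\qquad\ell_i(e_j)=\delta_{ij},\qquad\Big\|\sum\alpha_je_j\Big\|=\max|\alpha_j|.$$

In round $k$, choose $(\ell_{k-1},e_{k-1})$ so that $\ell_{k-1}$ annihilates all points queried in rounds $1,\dots,k$. Answer according to the map

$$x\mapsto(1-\varepsilon)\Big(e_0+\sum_{j=0}^{k-2}\ell_j(x)^3e_{j+1}\Big).$$

When the method returns a point $z$, choose $(\ell_n,e_n)$ with $\ell_n(z)=0$, and set

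$$G(x)=(1-\varepsilon)\Big(e_0+\sum_{j=0}^{n-1}\ell_j(x)^3e_{j+1}\Big).$$

Then $\|G\|\le1-\varepsilon$ on $U$. At the points of round $k$, the terms with $j\ge k-1$ vanish together with their first two derivatives. So all the answers were correct for $G$.

The fixed point is $x^*=\sum y_je_j$, where $y_0=1-\varepsilon$ and $y_{j+1}=(1-\varepsilon)y_j^3$. Since $1-\varepsilon\ge e^{-2\varepsilon}$, we obtain

$$\delta\ge|\ell_n(x^*-z)|=y_n=(1-\varepsilon)^{(3^{n+1}-1)/2}\ge\exp(-3^{n+1}\varepsilon).$$

Taking logarithms twice gives the claim. ∎

We close with the class of integral equations considered in [1].

**Example 2.** Consider

$$x(s)=y(s)+\lambda\,x(s)\,(Qx)(s),\qquad(Qx)(s)=\int_0^1q(s,t)x(t)\,dt,\tag{24}$$

in $C[0,1]$. Assume that $y\ge0$, that $q\ge0$, that $Q$ maps $C[0,1]$ into itself, and that $k=\|Qy\|>0$. Chandrasekhar's equation has $y=1$, $q(s,t)=s/(s+t)$ and $k=\ln2$. It is treated in [1] for $\lambda=0.25$. Here we allow any $\lambda\in\mathbf C\setminus[0,\infty)$, with no bound on its modulus.

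Write $\lambda=-\mu^{-2}$ with $\eta=\operatorname{Re}\mu>0$. If $g$ has no zeros and

$$g=\mu+Q(y/g),\tag{25}$$

then $x=\mu y/g$ solves (24). Indeed, $\lambda xQx=-x(g-\mu)/\mu=x-y$.

Put $M=8k^2/\eta^3$. For $w\in U$ define

$$g_w=\mu+M+\Big(M+\frac\eta2\Big)w,\qquad G(w)=\frac{Q(y/g_w)-M}{M+\eta/2}.$$

A fixed point $w$ of $G$ gives a solution $g_w$ of (25). Since $\operatorname{Re}g_w>\eta/2$ and $Q$ is positive, we have $\operatorname{Re}Q(y/g_w)\ge0$ and $|Q(y/g_w)|\le2k/\eta$. Hence

$$|Q(y/g_w)-M|^2\le M^2+4k^2/\eta^2\le(M+\eta/4)^2.$$

Thus $\|G\|\le1-\varepsilon$ on $U$, with $1/\varepsilon=2+32k^2/\eta^4$. By Theorem 3, the cubic estimate (20) takes effect after

$$\big\lceil1200\ln\big(2+32k^2/\eta^4\big)\big\rceil$$

steps. The kernel enters only through $k$. The same bound holds for every quadrature discretization with nonnegative weights, with its own value of $k$, regardless of the number of nodes.

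The solvability of equations of the form (25) is known [7]. The a priori iteration counts for successive substitution in such equations grow like a power of $1/\eta$ (see [8] for the matrix case), whereas the count above is logarithmic.

## 3. References

[1] I.K. Argyros, *A new convergence theorem for the method of tangent hyperbolas in Banach space* (received March 1998).

[2] I.K. Argyros and H. Ren, Convergence of Halley's method under centered Lipschitz condition on the second Fréchet derivative, *Rev. Anal. Numér. Théor. Approx.* **42**, pp. 3–20, (2013).

[3] J. Cantarella and H. Schumacher, Computing the conformal barycenter, arXiv:2004.03958, (2020).

[4] C.J. Earle and R.S. Hamilton, A fixed point theorem for holomorphic mappings, *Proc. Sympos. Pure Math.* **16**, pp. 61–65, (1970).

[5] K. Etessami, A. Stewart and M. Yannakakis, A polynomial time algorithm for computing extinction probabilities of multitype branching processes, *SIAM J. Comput.* **46**, (2017).

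[6] L.A. Harris, Banach algebras with involution and Möbius transformations, *J. Funct. Anal.* **11**, pp. 1–16, (1972).

[7] J.W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, *Int. Math. Res. Not.*, (2007).

[8] J. Hoffmann, T. Mai and R. Speicher, Computing the noncommutative inner rank by means of operator-valued free probability theory, arXiv:2308.03667, (2023).

[9] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, (2026).

[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, (1982).

[11] G. Knese, A Schwarz lemma on the polydisk, *Proc. Amer. Math. Soc.* **135**, pp. 2759–2768, (2007).

[12] Y. Ling and X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719, (2012).

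[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, (1983).

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, (1994).

[15] S. Smale, Newton's method estimates from data at one point, in *The Merging of Disciplines*, Springer, New York, pp. 185–196, (1986).

[16] R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, *Stochastic Process. Appl.* **118**, pp. 503–515, (2008).
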